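# Exact Multilinear Reformulation of Inhomogeneous Polynomial Optimization over the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when minimizing a polynomial of degree $d$ over the unit sphere of $\mathbb R^n$ can be replaced by a multilinear problem over a product of spheres. The main result is a single linear rule which sends every polynomial to a function that is affine in each of $O(d\sqrt n)$ blocks and has the same minimum, maximum and optimal solutions. No concavity, homogeneity or shift parameter is needed, and the order $d\sqrt n$ is optimal. This is a Grace–Walsh–Szegő coincidence theorem in every dimension. With $N$ blocks and $n$ large, the best possible relative error is of order $d^2/N^2$. If only the maximum of the absolute value has to be preserved, exactly $d+1$ blocks are needed for $n\ge3$, which extends Banach's theorem on symmetric tensors to inhomogeneous polynomials.

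## 1 Introduction

Our subject is the inhomogeneous polynomial optimization problem (IPOP)

$$
\min\ f(\mathbf x)\quad\text{s.t.}\quad \mathbf x\in\mathbb R^n,\ \|\mathbf x\|=1, \tag{1}
$$

where $f$ is any real polynomial of degree at most $d$, and $n,d\ge2$. It is often replaced by a multilinear optimization problem (MOP)

$$
\min\ F(\mathbf x_1,\dots,\mathbf x_N)\quad\text{s.t.}\quad \|\mathbf x_1\|=\dots=\|\mathbf x_N\|=1, \tag{2}
$$

where $F$ is affine in each block and $F(\mathbf x,\dots,\mathbf x)=f(\mathbf x)$ on the sphere. The attraction of (2) is that every block subproblem has a closed-form solution. Maximum block improvement [6] and proximal alternating minimization [7, 8] exploit this, the latter with applications to Bose–Einstein condensates. In general, however, (2) is only a relaxation of (1).

Earlier equivalence results fall into two groups. The first restricts the polynomial. For homogeneous $f$, Banach [1] proved that the symmetric multilinear form has the same maximum absolute value as $f$; see also [4, 6, 9]. Equality of the minima was proved for concave quartic forms in [8]. Chen, Chen, Wang and Fan [7] extended this to inhomogeneous quartics whose homogenization is concave, and proposed a shift term for the remaining case. Example 2 below shows that their shifted problem can be inexact for every value of the shift. For general inhomogeneous polynomials, multilinear relaxations have been used to obtain approximation ratios [10].

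The second group restricts the dimension. For $n=2$, the Grace–Walsh–Szegő theorem [15] gives a linear rule $f\mapsto F$ with $d$ blocks that preserves the range of every $f$. The generalization of Grace's theorem in [11] concerns vector spaces over algebraically closed fields. We know of no earlier rule of this kind for real spheres with $n\ge3$, whatever the number of blocks.

We remove both restrictions and find the number of blocks that this costs.

- One linear rule with at most $8000\,d\sqrt n$ blocks makes (1) and (2) equivalent for all $f$ (Theorem 3). Every such rule needs at least $2\lfloor d/2\rfloor\sqrt{n-1}$ blocks (Theorem 2).
- With $N$ blocks, the best relative error is $O(d^2/N^2)$ in every dimension. This is sharp up to an additive term $1/n$ (Theorems 2 and 4).
- An explicit rule with $d+1$ blocks preserves $\max|f|$ (Theorem 1). No linear rule with $d$ blocks does so when $n\ge3$ (Theorem 2).

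Linearity means that no information about $f$, such as a norm bound, enters the reformulation. It also lets one rule treat vector-valued and matrix-valued polynomials (Corollary 2).

The exact rule compares randomly chosen pairs of blocks, and smooths $f$ once for each comparison that fails. A pointwise Bernstein inequality for nonnegative functions shows that this smoothing compensates for the error of polarization. The comparisons are real versions of the swap test [3]. Jeronimo and Wu [13] used swap tests to turn unentangled quantum states into approximate mixtures of identical copies. Here the conclusion is exact.

Section 2 collects notation and known facts. Section 3 contains the results and their proofs. Section 4 gives two examples and some final remarks.

## 2 Preliminary

Let $\mathbb S$ be the unit sphere of $\mathbb R^n$, and let $\mathbb P_d$ be the space of restrictions to $\mathbb S$ of real polynomials of degree at most $d$. For a function $f$ on $\mathbb S$, we write $\|f\|_\infty$ for its maximum absolute value and $\bar f$ for its mean. A *form* is a homogeneous polynomial. The derivative in direction $\mathbf v$ is $\partial_{\mathbf v}$, and $T_k,U_k$ are the Chebyshev polynomials.

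A function of several vector blocks is *multi-affine* if it is affine in each block. Its values on a product of unit balls lie between its minimum and maximum on the product of spheres. For a polynomial $G$ of degree at most $M$, let $\operatorname{Pol}G$ be the unique symmetric multi-affine function of $M$ blocks with $\operatorname{Pol}G(\mathbf x,\dots,\mathbf x)=G(\mathbf x)$ on $\mathbb R^n$. For $M=4$, this is the multilinear function used in [7].

**Definition 1.** An *$N$-block lifting* is a linear map $L$ from $\mathbb P_d$ to the multi-affine functions on $(\mathbb R^n)^N$ such that $Lf(\mathbf x,\dots,\mathbf x)=f(\mathbf x)$ for $\mathbf x\in\mathbb S$. Its *gap* is the least $\delta\in[0,\infty]$ such that

$$
\min_{\mathbb S^N}Lf\ \ge\ \min_{\mathbb S}f-\delta\Big(\max_{\mathbb S}f-\min_{\mathbb S}f\Big)\qquad\text{for all }f\in\mathbb P_d .
$$

The lifting is *exact* if $\delta=0$. It is *isometric* if $\max_{\mathbb S^N}|Lf|=\|f\|_\infty$ for all $f$.

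Restricting to a great circle shows that $N\ge d$ for every lifting. Replacing $f$ by $-f$ shows that an exact lifting also preserves maxima. Adding unused blocks, or averaging over permutations of the blocks, keeps these properties and does not increase the gap.

We use the following known facts.

**(F1)** (Banach [1].) A symmetric tensor $\mathcal A$ of order $k$ satisfies $|\mathcal A\mathbf v_1\cdots\mathbf v_k|\le\max_{\mathbb S}|\mathcal A\mathbf x^k|\cdot\prod_i\|\mathbf v_i\|$.

**(F2)** (Bernstein [2].) If $\phi$ is entire of exponential type at most $\tau$ and bounded on $\mathbb R$, then $\sup_{\mathbb R}|\phi^{(k)}|\le\tau^k\sup_{\mathbb R}|\phi|$.

**(F3)** (Hypercontractivity [12].) A polynomial $p$ of degree $k$ in a standard Gaussian vector satisfies $\|p\|_4\le3^{k/2}\|p\|_2$. Hence $\|p\|_2\le3^k\|p\|_1$ by Hölder's inequality.

**(F4)** (Carlen, Lieb and Loss [5].) If $c_{il}\ge0$ and $\sigma$ is a uniform permutation of $\{1,\dots,M\}$, then $\mathbb E\prod_ic_{i\sigma(i)}\le\prod_i\big(\frac1M\sum_lc_{il}^2\big)^{1/2}$.

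**(F5)** ([16].) Each $f\in\mathbb P_d$ is the restriction of a unique harmonic polynomial of degree at most $d$. The reproducing kernel of $\mathbb P_d$ is bounded by $\dim\mathbb P_d\le(n+1)^d\le e^{d\sqrt n}$. Hence $\|f\|_\infty\le e^{d\sqrt n}\,\bar f$ when $f\ge0$.

The case $n=2$ is classical. Write $f=\operatorname{Re}p$ on the unit circle, where $p$ is a complex polynomial of degree at most $d$ with $p(0)$ real. The Grace–Walsh–Szegő theorem [15] says that the $d$-variable polar form of $p$ maps the closed unit polydisc into the image under $p$ of the closed unit disc. By the maximum principle, its real part is an exact and isometric $d$-block lifting.

## 3 The inhomogeneous optimization problem with spherical constraint

### 3.1 Homogenization with one additional block

Multiplying by powers of $\|\mathbf x\|^2$, we can write each $f\in\mathbb P_d$ uniquely as

$$
f(\mathbf x)=\mathcal A_0\mathbf x^d+\mathcal A_1\mathbf x^{d-1}\qquad(\mathbf x\in\mathbb S),
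$$

with symmetric tensors $\mathcal A_0,\mathcal A_1$ depending linearly on $f$. Define

$$
L_0f(\mathbf x_1,\dots,\mathbf x_d,\mathbf y)=\mathcal A_0\mathbf x_1\cdots\mathbf x_d+\frac1d\sum_{i=1}^d\langle\mathbf y,\mathbf x_i\rangle\,\mathcal A_1\mathbf x_1\cdots\mathbf x_{i-1}\mathbf x_{i+1}\cdots\mathbf x_d . \tag{3}
$$

**Theorem 1.** *The map $L_0$ is an isometric lifting with $d+1$ blocks.*

*Proof.* It is clearly a lifting. The two parts of $f$ have opposite parity, so

$$
|\mathcal A_0\mathbf x^d|+|\mathcal A_1\mathbf x^{d-1}|=\max\{|f(\mathbf x)|,|f(-\mathbf x)|\}\qquad(\mathbf x\in\mathbb S). \tag{4}
$$

For fixed $\mathbf y\in\mathbb S$, the function (3) is a symmetric $d$-linear form with diagonal $\mathcal A_0\mathbf x^d+\langle\mathbf y,\mathbf x\rangle\mathcal A_1\mathbf x^{d-1}$. By (4), this diagonal is at most $\|f\|_\infty$ in absolute value on $\mathbb S$. Now apply (F1). ∎

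**Corollary 1.** *If $\alpha\ge\frac12(\max_{\mathbb S}f+\min_{\mathbb S}f)$, then $\min_{\mathbb S}f=\alpha+\min_{\mathbb S^{d+1}}L_0(f-\alpha)$.*

*Proof.* For such $\alpha$ we have $\min_{\mathbb S}(f-\alpha)=-\|f-\alpha\|_\infty$, and Theorem 1 applies. ∎

Thus a shift that depends on $f$ keeps the number of blocks small. The rest of this section determines what is possible without one.

### 3.2 Lower bounds on the number of blocks

Let $\mathbf e=\mathbf e_n$. The lower bounds come from a second-order condition at the diagonal.

**Lemma 1.** *Let $F$ be symmetric and multi-affine in $N\ge2$ blocks, and let $\mathbf u\in\mathbb S$ be orthogonal to $\mathbf e$. Put $\mathbf z(t)=\mathbf e\cos t+\mathbf u\sin t$, $\varphi(t)=F(\mathbf z(t),\dots,\mathbf z(t))$ and $\Psi(\mathbf x,\mathbf y)=F(\mathbf x,\mathbf y,\mathbf e,\dots,\mathbf e)$. Then*

$$
\varphi''(0)=N\big[\Psi(\mathbf 0,\mathbf e)-\Psi(\mathbf e,\mathbf e)\big]+N(N-1)\big[\Psi(\mathbf 0,\mathbf 0)-\Psi(\mathbf u,-\mathbf u)\big]. \tag{5}
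$$

*If $(\mathbf e,\dots,\mathbf e)$ minimizes $F$ on $\mathbb S^N$, then also*

$$
\varphi''(0)\le\frac{N^2}2\big[\Psi(-\mathbf e,\mathbf e)-\Psi(\mathbf e,\mathbf e)\big]. \tag{6}
$$

*Proof.* Call the two brackets in (5) $b$ and $c$. Then $b$ is the derivative of $F$ at $(\mathbf e,\dots,\mathbf e)$ in one block in the direction $-\mathbf e$. The number $c$ is the mixed derivative in two blocks in the directions $\mathbf u,\mathbf u$. Since $\mathbf z'(0)=\mathbf u$ and $\mathbf z''(0)=-\mathbf e$, the chain rule gives (5).

The second derivative of $\Psi(\mathbf z(t),\mathbf z(-t))$ at $0$ is $2b-2c$. At a minimizer it is nonnegative, so $\varphi''(0)\le N^2b$. Finally, $2b=\Psi(-\mathbf e,\mathbf e)-\Psi(\mathbf e,\mathbf e)$. ∎

**Theorem 2.** *Let $L$ be an $N$-block lifting with gap $\delta$, and let $k=\lfloor d/2\rfloor$.*

*(i) If $L$ is exact, then $N\ge2k\sqrt{n-1}$.*

*(ii) In all cases, $\delta\ge k^2/N^2-1/n$.*

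*(iii) If $L$ is isometric and $n\ge3$, then $N\ge d+1$.*

*Proof.* We may assume that each $Lf$ is symmetric in its blocks. Consider

$$
f_i(\mathbf x)=x_i^2\,U_{k-1}(x_n)^2,\qquad i=1,\dots,n-1. \tag{7}
$$

On $\mathbb S$ we have $f_i\ge0$, $f_i(\mathbf e)=0$ and $\sum_if_i=1-T_k(x_n)^2\le1$. Apply Lemma 1 to $Lf_i$ with $\mathbf u=\mathbf e_i$, and call the resulting functions $\varphi_i,\Psi_i$. Then $\varphi_i(t)=\sin^2kt$, so $\varphi_i''(0)=2k^2$.

If $L$ is exact, then $Lf_i\ge0$ and $\sum_iLf_i\le1$. Summing (6) over $i$ gives $2k^2(n-1)\le N^2/2$, which is (i).

In general, $\Psi_i\ge-\delta$ and $\sum_i\Psi_i\le1+\delta$ on the product of unit balls. Summing (5) gives $2k^2(n-1)\le N^2(1+n\delta)$. This implies (ii), because $2(n-1)\ge n$.

For (iii), suppose that $N=d$. After averaging over the orthogonal group, we may assume that $L$ commutes with this group. The functional $\kappa(f)=Lf(-\mathbf e,\mathbf e,\dots,\mathbf e)$ has norm at most $1$. By the Hahn–Banach theorem and averaging, it is represented by a signed measure $\nu$ on $\mathbb S$ of total variation at most $1$ that is invariant under the stabilizer of $\mathbf e$. Whenever $f(\mathbf e)=\|f\|_\infty=1$, applying (6) to $-Lf$ gives

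$$
-\varphi''(0)\le\frac{d^2}2\big(1-\kappa(f)\big),\qquad \varphi(t)=f(\mathbf e\cos t+\mathbf e_1\sin t). \tag{8}
$$

First take $f=\operatorname{Re}(x_n+\mathrm ix_1)^d$. Then (8) forces $\kappa(f)=-1$. Since $|f|<1$ off the plane spanned by $\mathbf e_1$ and $\mathbf e$, the measure $\nu$ is carried by that plane. By invariance and $n\ge3$, it is carried by $\{\pm\mathbf e\}$. Hence, for some $\beta\in[0,1]$,

$$
\kappa(f)=-(1-\beta)f(\mathbf e)-\beta(-1)^df(-\mathbf e)\qquad\text{for all }f\in\mathbb P_d. \tag{9}
$$

Next extend $L$ complex-linearly and take $p=(x_n+\mathrm ix_1)^{d-1}$. The polynomial $G(\mathbf x)=Lp(\mathbf x,\dots,\mathbf x)$ has degree at most $d$ and equals $p$ on $\mathbb S$. So $G=p+(\|\mathbf x\|^2-1)q$ with $\deg q\le d-2$. A rotation by $t$ in the $(x_n,x_1)$-plane multiplies $p$, and hence $G$ and $q$, by $e^{\mathrm i(d-1)t}$. The degree of $q$ then forces $q=0$. Differentiating $G(s\mathbf e)$ at $s=1$ gives $d-1=\frac d2(1-\kappa(p))$. By (9), $\kappa(p)=2\beta-1$, so $\beta=1/d$.

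Finally take $f=T_d((1-s)x_n+s)$ with small $s>0$. Then $f(\mathbf e)=\|f\|_\infty=1$ and $-\varphi''(0)=(1-s)d^2$. Also,

$$
(-1)^df(-\mathbf e)=T_d(1-2s)=1-2sd^2+O(s^2).
$$

Now (8) and (9) give $1-s\le1-sd+O(s^2)$, which is false for $d\ge2$. ∎

### 3.3 A positive extension and its polarization

We next extend $f$ to $\mathbb R^n$, where smoothing commutes with differentiation. Put

$$
\tau=\pi d/2,\qquad \Lambda=3e\tau\sqrt n\le13\,d\sqrt n .
$$

Let $\mathbb B$ be the Banach space of smooth real functions $g$ on $\mathbb R^n$ with finite norm

$$
\|g\|_\tau=\sup\big\{\tau^{-k}|\partial_{\mathbf v_1}\cdots\partial_{\mathbf v_k}g(\mathbf x)|:\ k\ge0,\ \mathbf x\in\mathbb R^n,\ \mathbf v_i\in\mathbb S\big\}.
$$

On $\mathbb B$, the operator $\partial_{\mathbf v}$ has norm at most $\tau\|\mathbf v\|$. Each $g\in\mathbb B$ is the sum of its Taylor series $\sum_jP_j$ at the origin, where $P_j$ is a form of degree $j$ with $\|P_j\|_\infty\le\|g\|_\tau\tau^j/j!$.

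Given $f\in\mathbb P_d$ with harmonic extension $H$, define

$$
g_f(\mathbf x)=H\Big(\sin\big(\tfrac\pi2\|\mathbf x\|\big)\frac{\mathbf x}{\|\mathbf x\|}\Big). \tag{10}
$$

**Lemma 2.** *The map $f\mapsto g_f$ is linear, and $g_f=f$ on $\mathbb S$. The values of $g_f$ lie between $\min_{\mathbb S}f$ and $\max_{\mathbb S}f$, and $\|g_f\|_\tau\le\|f\|_\infty$. Each Taylor term $P_j$ of $g_f$ agrees on $\mathbb S$ with a form $\widehat P_j$ of degree $d$ or $d-1$.*

*Proof.* The argument of $H$ in (10) lies in the unit ball and equals $\mathbf x$ on $\mathbb S$. Together with the maximum principle, this gives the claims about values.

The function $s(u)=\sin(\frac\pi2\sqrt u)/\sqrt u$ is entire, and $|s(u)|\le\frac\pi2\exp(\frac\pi2\sqrt{|u|})$. If $H_\ell$ are the homogeneous parts of $H$, then

$$
g_f(\mathbf x)=\sum_{\ell\le d}H_\ell(\mathbf x)\,s(\mathbf x^\top\mathbf x)^\ell .
$$

So $g_f$ has exponential type at most $\tau$ on every line, and the norm bound follows from (F2) and (F1). The same formula shows that $P_j$ is a combination of the forms $H_\ell\|\mathbf x\|^{j-\ell}$ with $\ell\le d$ and $j-\ell$ even. This gives the last claim. ∎

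Let $p_y(r)=y/(\pi(r^2+y^2))$ be the Poisson kernel, and let $\boldsymbol\omega$ be uniform on $\mathbb S$. Define the smoothing operator

$$
Kg(\mathbf x)=\mathbb E\int_{\mathbb R}g(\mathbf x+r\boldsymbol\omega)\,p_{2/\tau}(r)\,dr .
$$

It is a contraction on $\mathbb B$, fixes constants and commutes with all derivatives. It is also *positive*, meaning that it maps nonnegative functions to nonnegative functions. The factor $\sqrt n$ in the main theorem comes from the following inequality.

**Lemma 3.** *If $g\in\mathbb B$ is nonnegative and $k\ge1$, then at every point*

$$
|\partial_{\mathbf v_1}\cdots\partial_{\mathbf v_k}g|\le\Lambda^k\|\mathbf v_1\|\cdots\|\mathbf v_k\|\,Kg .
$$

*Proof.* Fix $\mathbf x$ and $\boldsymbol\omega$. The function $\phi(r)=g(\mathbf x+r\boldsymbol\omega)$ extends to an entire function with $|\phi(r+\mathrm iy)|\le\|g\|_\tau e^{\tau|y|}$. Hence $e^{\mathrm i\tau\zeta}\phi(\zeta)$ is bounded in the upper half-plane and is the Poisson integral of its boundary values. Since $\phi\ge0$ on $\mathbb R$,

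$$
|\phi(r\pm\mathrm iy)|\le e^{\tau y}(p_y*\phi)(r)\qquad(y>0).
$$

Cauchy's formula on the strip $|\operatorname{Im}\zeta|\le y$, together with $p_y*p_y=p_{2y}$, gives

$$
|\phi^{(k)}(0)|\le\frac{k!}{y^k}\int p_y(r)\,|\phi(r+\mathrm iy)|\,dr\le\frac{k!\,e^{\tau y}}{y^k}\int p_{2y}\,\phi .
$$

Take $y=k/\tau$ and use $p_{2k/\tau}\le k\,p_{2/\tau}$ and $k\cdot k!\le k^k$. Averaging over $\boldsymbol\omega$, we find that the tensor $\mathcal T=\nabla^kg(\mathbf x)$ satisfies

$$
\mathbb E|\mathcal T\boldsymbol\omega^k|\le(e\tau)^kKg(\mathbf x).
$$

Let $\boldsymbol\xi$ be a standard Gaussian vector, and let $\|\mathcal T\|_F$ be the Frobenius norm. The top Hermite component of $\mathcal T\boldsymbol\xi^k$ has squared $L^2$ norm $k!\|\mathcal T\|_F^2$. Moreover,

$$
\mathbb E\|\boldsymbol\xi\|^{2k}=n(n+2)\cdots(n+2k-2)\le n^kk!.
$$

By (F3),

$$
\sqrt{k!}\,\|\mathcal T\|_F\le3^k\,\mathbb E\|\boldsymbol\xi\|^k\,\mathbb E|\mathcal T\boldsymbol\omega^k|\le\sqrt{k!}\,\Lambda^kKg(\mathbf x).
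$$

The Cauchy–Schwarz inequality completes the proof. ∎

Let $Q=\sum_{j\ge0}2^{-j-1}K^j$. For nonnegative $g\in\mathbb B$,

$$
g\le2Qg,\qquad KQg\le2Qg,\qquad Qg(\mathbf x)\le e^{2\Lambda\|\mathbf x-\mathbf y\|}Qg(\mathbf y). \tag{11}
$$

The first two bounds follow from the series. The second bound and Lemma 3 give $\|\nabla Qg\|\le2\Lambda Qg$, which gives the third.

We now express polarization through operators on $\mathbb B$. Fix an integer $M\ge32\tau$. For $g=\sum_jP_j\in\mathbb B$, let $\Pi g=\sum_{j\le M}P_j$. For $f\in\mathbb P_d$, use Lemma 2 to define

$$
G_0=\Pi g_f+\sum_{j>M}\widehat P_j . \tag{12}
$$

This polynomial has degree at most $M$, depends linearly on $f$, and equals $f$ on $\mathbb S$.

Let $\mathbf z_1,\dots,\mathbf z_M\in\mathbb S$ have mean $\bar{\mathbf z}$, and put

$$
\mathbf h_i=\mathbf z_i-\bar{\mathbf z},\qquad v^2=\frac1M\sum_i\|\mathbf h_i\|^2=1-\|\bar{\mathbf z}\|^2,\qquad v\in[0,1].
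$$

Let $A_t=0$ for $0<t<M/4$, and let

$$
A_t=\sum_{i=1}^M\sum_{k\ge2}\frac{(-1)^{k-1}}k\Big(\frac{\partial_{\mathbf h_i}}t\Big)^k\qquad\text{for }t\ge M/4. \tag{13}
$$

The series converges in operator norm because $\tau\|\mathbf h_i\|/t\le1/4$. Since $\sum_{k\ge2}s^k/k\le s^2$ for $0\le s\le1/2$, we have $\|A_t\|\le16\tau^2v^2/M$. Since $\sum_i\mathbf h_i=\mathbf 0$, we have $e^{A_t}=\prod_i(I+\partial_{\mathbf h_i}/t)$ for $t\ge M/4$. With the probability measure $\rho(dt)=t^Me^{-t}\,dt/M!$ on $(0,\infty)$, set

$$
Dg=\int(e^{A_t}g)(\bar{\mathbf z})\,\rho(dt).
$$

**Lemma 4.** *For $g\in\mathbb B$ and $f\in\mathbb P_d$,*

$$
\begin{aligned}
|\operatorname{Pol}(\Pi g)(\mathbf z_1,\dots,\mathbf z_M)-Dg|&\le3e^{-M/4}\|g\|_\tau,\\
|\operatorname{Pol}G_0(\mathbf z_1,\dots,\mathbf z_M)-Dg_f|&\le3v^2e^{-M/4}\|f\|_\infty .
\end{aligned}
$$

*Proof.* Let $E_k$ be the $k$th elementary symmetric polynomial in $\partial_{\mathbf h_1},\dots,\partial_{\mathbf h_M}$. Put

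$$
D_0g=\sum_{k=0}^M\frac{(M-k)!}{M!}(E_kg)(\bar{\mathbf z})=\int\Big(\prod_i(I+\partial_{\mathbf h_i}/t)\,g\Big)(\bar{\mathbf z})\,\rho(dt).
$$

If $G$ is a polynomial of degree at most $M$, then $D_0G=\operatorname{Pol}G(\mathbf z_1,\dots,\mathbf z_M)$. Indeed, for a fixed base point the sum is symmetric and multi-affine in the $\mathbf h_i$, and on the diagonal it is Taylor's formula.

Here $E_1=0$. By the inequalities of Maclaurin and Cauchy–Schwarz, the $k$th term of the sum is at most $v^k/k!$ times the norm of $\nabla^kg(\bar{\mathbf z})$ as a multilinear form.

We first compare $D_0$ with $D$. The two integrands differ only for $t<M/4$, and only in the terms with $k\ge2$. On that interval $e^{-t}\le e^{M/4}e^{-2t}$, so

$$
\int_0^{M/4}t^{-k}\rho(dt)\le e^{M/4}2^{k-M}\frac{(M-k)!}{M!}.
$$

Therefore

$$
|D_0g-Dg|\le v^2\,2^{-M}e^{M/4+2\tau}\|g\|_\tau\le v^2e^{-M/4}\|g\|_\tau. \tag{14}
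$$

Next write $\bar{\mathbf z}=\|\bar{\mathbf z}\|\hat{\mathbf z}$ with $\hat{\mathbf z}\in\mathbb S$. For a form $P$ of any degree $j$, (F1) gives

$$
|D_0P-P(\bar{\mathbf z})|\le v^2\sum_{k\ge2}\binom jk\|P\|_\infty .
$$

Also $|P(\bar{\mathbf z})-P(\hat{\mathbf z})|\le jv^2\|P\|_\infty$. Hence $|D_0P-P(\hat{\mathbf z})|\le2^jv^2\|P\|_\infty$. For $j>M$ it follows that

$$
|D_0P_j|\le2^{j+1}\|P_j\|_\infty,
$$

and, when $g=g_f$, that

$$
|D_0(P_j-\widehat P_j)|\le2^{j+1}v^2\|P_j\|_\infty .
$$

Sum these bounds over $j>M$, using $\sum_{j>M}(2\tau)^j/j!\le e^{2e\tau-M}\le e^{-M/4}$, and add (14). ∎

### 3.4 The exact multilinear problem with spherical constraints

Take $3M$ blocks $\mathbf x_i^+,\mathbf x_i^-,\mathbf y_i\in\mathbb S$, $i=1,\dots,M$. Choose independent uniform signs $\varepsilon_i$ and an independent uniform permutation $\sigma$. The blocks $\mathbf z_i=\mathbf x_i^{\varepsilon_i}$ are kept for polarization. Each remaining block $\mathbf x_i^{-\varepsilon_i}$ is compared with $\mathbf y_{\sigma(i)}$. Given $\varepsilon$ and $\sigma$, the comparisons fail independently, with probabilities

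$$
\pi_i=\tfrac12\big(1-\langle\mathbf x_i^{-\varepsilon_i},\mathbf y_{\sigma(i)}\rangle\big)=\tfrac14\|\mathbf x_i^{-\varepsilon_i}-\mathbf y_{\sigma(i)}\|^2 .
$$

Let $J$ be the number of failures. Its mean is

$$
\mu=\frac1{8M}\sum_{i,l,\pm}\|\mathbf x_i^\pm-\mathbf y_l\|^2,
$$

which vanishes exactly when all blocks are equal.

For polynomials $G_1,\dots,G_M$ of degree at most $M$, and $G_0$ from (12), define

$$
\begin{aligned}
Lf&=\mathbb E\,\operatorname{Pol}G_J(\mathbf z_1,\dots,\mathbf z_M)\\
&=\mathbb E_{\varepsilon,\sigma}\sum_{S\subseteq\{1,\dots,M\}}\ \prod_{i\in S}\pi_i\prod_{i\notin S}(1-\pi_i)\,\operatorname{Pol}G_{|S|}(\mathbf z_1,\dots,\mathbf z_M).
\end{aligned}\tag{15}
$$

In each summand, every block occurs in exactly one factor. So the inner-product formula for $\pi_i$ makes $Lf$ multi-affine. On the diagonal, $J=0$. Thus $L$ is a lifting whenever the $G_j$ depend linearly on $f$.

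Let $\bar{\mathbf x}$ be the mean of the $2M$ blocks $\mathbf x_i^\pm$, and put $Z=M\|\bar{\mathbf z}-\bar{\mathbf x}\|$.

**Lemma 5.** *For every outcome, $Mv^2\le8\mu$. Moreover, for $s\ge0$,*

$$
\mathbb EZ^2\le4\mu,\qquad\mathbb Ee^{sZ}\le2e^{2s^2\mu},\qquad\mathbb E\,2^{-J}\le e^{-3\mu/8}.
$$

*Proof.* Let $\bar{\mathbf y}$ be the mean of the $\mathbf y_l$. By convexity, $\sum_{i,\pm}\|\mathbf x_i^\pm-\bar{\mathbf y}\|^2\le8\mu$. This gives $Mv^2\le\sum_i\|\mathbf z_i-\bar{\mathbf y}\|^2\le8\mu$.

It also gives $\sum_i\|\mathbf b_i\|^2\le4\mu$ for $\mathbf b_i=(\mathbf x_i^+-\mathbf x_i^-)/2$. Now $Z=\|\sum_i\varepsilon_i\mathbf b_i\|$. Expanding the powers shows that $\mathbb EZ^{2k}\le\mathbb E(\sum_i\varepsilon_i\|\mathbf b_i\|)^{2k}$. Hence $\mathbb EZ^2\le4\mu$ and

$$
\mathbb E\cosh(sZ)\le\prod_i\cosh(s\|\mathbf b_i\|)\le e^{2s^2\mu}.
$$

For the last bound, put $q_i^\pm=\frac1{4M}\sum_l\|\mathbf x_i^\pm-\mathbf y_l\|^2$. We have $(1-u/2)^2\le1-3u/4$ on $[0,1]$, so (F4) gives

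$$
\mathbb E[2^{-J}\mid\varepsilon]=\mathbb E_\sigma\prod_i\big(1-\tfrac12\pi_i\big)\le\prod_i\big(1-\tfrac34q_i^{-\varepsilon_i}\big)^{1/2}\le\prod_i\big(1-\tfrac38q_i^{-\varepsilon_i}\big).
$$

Average over the independent signs, and use $\mu=\frac12\sum_i(q_i^++q_i^-)$. ∎

We can now prove the main result.

**Theorem 3.** *For all $n,d\ge2$ there is an exact lifting $L$ with $N\le8000\,d\sqrt n$ blocks. More precisely, on $\mathbb S^N$,*

$$
Lf-\min_{\mathbb S}f\ \ge\ \frac{\mu}{4(4+\mu)}\Big(\bar f-\min_{\mathbb S}f\Big). \tag{16}
$$

*In particular, if $f$ is not constant on $\mathbb S$, the optimal solutions of (2) with $F=Lf$ are exactly the tuples $(\mathbf x,\dots,\mathbf x)$ in which $\mathbf x$ solves (1).*

*Proof.* Put

$$
M=\lceil2600\,d\sqrt n\,\rceil,\qquad N=3M,\qquad \gamma=\Lambda/M\le1/200,\qquad\eta=1024\gamma^2 .
$$

Let $g=g_0=g_f$. For $j\ge1$, define

$$
g_j=\tfrac12e^{\eta j(K-I)}Qg,\qquad G_j=\Pi g_j+\tfrac12\bar f ,
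$$

and let $L$ be given by (15). Note that $\|g_j\|_\tau\le\|f\|_\infty$. For $f=1$, every $G_j$ equals $1$, so $L1=1$. It therefore suffices to prove

$$
Lf\ge\frac{\mu}{4(4+\mu)}\,\bar f\qquad\text{for }f\ge0, \tag{17}
$$

and then to apply this to $f-\min_{\mathbb S}f$. Fix $f\ge0$, so that all $g_j\ge0$, and fix the blocks. We may assume $\mu>0$.

*Step 1: bounds for each outcome.* Put $a=128\gamma^2\mu=\eta\mu/8$. For $t\ge M/4$ we have $\Lambda\|\mathbf h_i\|/t\le8\gamma\le1/2$. By (13) and Lemmas 3 and 5, every nonnegative $\phi\in\mathbb B$ satisfies

$$
|A_t\phi|\le16\gamma^2Mv^2\,K\phi\le aK\phi .
$$

This also holds for $t<M/4$, where $A_t=0$. So the operators $\frac12(aK\pm A_t)$ are positive, with sum $aK$ and difference $A_t$. They commute. Expanding the exponentials gives, for $\phi\ge0$,

$$
e^{A_t+sK}\phi\ge\phi\quad(s\ge a),\qquad\qquad|(e^{A_t}-I)\phi|\le(e^{aK}-I)\phi. \tag{18}
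$$

Let $\Gamma$ be the event $J>\mu/8$. On $\Gamma$ we have $J\ge1$ and $\eta J\ge a$, so

$$
e^{A_t}g_J=\tfrac12e^{-\eta J}e^{A_t+\eta JK}Qg\ge\tfrac12e^{-\eta J}Qg .
$$

Off $\Gamma$ we have $\eta J\le a$. Then (11) gives $g_J\le2e^aQg$, also when $J=0$. By (18) and (11),

$$
e^{A_t}g_J\ge-(e^{aK}-I)g_J\ge-2e^a(e^{2a}-1)Qg\ge-4ae^{3a}Qg .
$$

Evaluate these bounds at $\bar{\mathbf z}$ and integrate over $t$. Then compare $Qg(\bar{\mathbf z})$ with the nonrandom number $Qg(\bar{\mathbf x})\ge0$ by (11). The result is

$$
Dg_J\ge Qg(\bar{\mathbf x})\Big(\tfrac12\mathbf 1_\Gamma\,e^{-\eta J-2\gamma Z}-4ae^{3a}\,\mathbf 1_{\Gamma^c}\,e^{2\gamma Z}\Big). \tag{19}
$$

*Step 2: the expectation of (19) is nonnegative.* Lemma 5 and Markov's inequality give $\mathbb P(\Gamma^c)\le2^{\mu/8}e^{-3\mu/8}\le e^{-\mu/4}$. Therefore

$$
\mathbb P(J\ge1)\ge\mathbb P(\Gamma)\ge\frac\mu{4+\mu}. \tag{20}
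$$

It follows that $\mathbb E[J\mid\Gamma]\le4+\mu$ and $\mathbb E[Z\mid\Gamma]\le2\sqrt{4+\mu}\le4+\mu$. Since $\eta+2\gamma\le0.04$, Jensen's inequality gives

$$
\mathbb E\big[\tfrac12\mathbf 1_\Gamma\,e^{-\eta J-2\gamma Z}\big]\ge\frac\mu{2(4+\mu)}\,e^{-0.04(4+\mu)} .
$$

The Cauchy–Schwarz inequality and Lemma 5 give

$$
\mathbb E\big[4ae^{3a}\mathbf 1_{\Gamma^c}\,e^{2\gamma Z}\big]\le512\sqrt2\,\gamma^2\mu\,e^{400\gamma^2\mu-\mu/8}\le0.02\,\mu\,e^{-0.115\mu}.
$$

As $4+\mu\le16e^{\mu/16}$, the ratio of the second bound to the first is

$$
0.04(4+\mu)\,e^{0.16-0.075\mu}\le0.64\,e^{0.16}<1 .
$$

Hence $\mathbb E\,Dg_J\ge0$.

*Step 3: the truncation errors.* By Lemma 4 and Step 2,

$$
Lf\ge\tfrac12\bar f\,\mathbb P(J\ge1)-3e^{-M/4}\|f\|_\infty\big(\mathbb P(J\ge1)+\mathbb Ev^2\big).
$$

By Lemma 5 and (20),

$$
v^2\le\min\{1,\mu/4\}\le\frac{2\mu}{4+\mu}\le2\,\mathbb P(J\ge1).
$$

Using (F5), we obtain

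$$
Lf\ge\big(\tfrac12-9e^{d\sqrt n-M/4}\big)\bar f\,\mathbb P(J\ge1)\ge\tfrac14\bar f\,\mathbb P(J\ge1).
$$

With (20), this proves (17) and hence (16). If $f$ is not constant, then $\bar f>\min_{\mathbb S}f$, so (16) forces $\mu=0$ at every optimal solution. ∎

With fewer blocks, the comparisons alone give the optimal error.

**Theorem 4.** *There is an absolute constant $C$ such that, for all $n,d\ge2$ and $N\ge d$, some $N$-block lifting has gap at most $Cd^2/N^2$.*

*Proof.* Let $M=\lfloor N/3\rfloor$. If $M<32\tau$, then $N/d$ is bounded, and it suffices to find a lifting with bounded gap. Take

$$
Lf=\bar f+\mathcal A_0\mathbf x_1\cdots\mathbf x_d+\mathcal A_1\mathbf x_1\cdots\mathbf x_{d-1},
$$

where $\mathcal A_0,\mathcal A_1$ are the tensors of $f-\bar f$. By (4) and (F1), its gap is at most $2$.

If $M\ge32\tau$, use (15) with $G_j=\bar f$ for all $j\ge1$. Then $L1=1$, so we may assume that $\min_{\mathbb S}f=0$ and $\max_{\mathbb S}f=1$. Put $b=128\tau^2/M^2\le1/8$. Lemma 5 gives $\|A_t\|\le b\mu$ and $\mathbb P(J=0)\le e^{-3\mu/8}$. Since $g_f\ge0$ and $\|g_f\|_\tau\le1$, we have $Dg_f\ge-(e^{b\mu}-1)$. By Lemma 4,

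$$
Lf\ge-e^{-3\mu/8}(e^{b\mu}-1)-3e^{-M/4}\ge-b\mu e^{-\mu/4}-3e^{-M/4}\ge-2b-96/M^2 .
$$

The right side is at least $-Cd^2/N^2$. ∎

Theorems 2–4 describe the best gap on both sides of the threshold $d\sqrt n$. It is of order $d^2/N^2$ for $d\le N\le\frac12\lfloor d/2\rfloor\sqrt n$, and it is zero for $N\ge8000\,d\sqrt n$. The threshold can also be stated without reference to linear rules.

**Corollary 2.** *Let $N\ge8000\,d\sqrt n$. Every polynomial map $\Phi:\mathbb S\to\mathbb R^r$ of degree at most $d$ is the diagonal of a multi-affine map $F$ of $N$ blocks with*

$$
\operatorname{conv}F(\mathbb S^N)=\operatorname{conv}\Phi(\mathbb S).
$$

*For $r=1$, every value of $F$ on a product of unit balls is a value of $\Phi$ on $\mathbb S$. If $N<2\lfloor d/2\rfloor\sqrt{n-1}$, the map $\Phi=(f_1,\dots,f_{n-1})$ from (7) has no such $F$.*

*Proof.* Apply the lifting of Theorem 3 to each component of $\Phi$. For every linear functional $\ell$, we have $\ell\circ F=L(\ell\circ\Phi)\ge\min_{\mathbb S}\ell\circ\Phi$. The separation theorem gives the equality of the convex hulls. For $r=1$, the set $\Phi(\mathbb S)$ is an interval.

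For the last claim, symmetrize $F$ in its blocks. Its components are nonnegative and have sum at most $1$. This is all that the proof of Theorem 2(i) uses. ∎

Consequently, $\min\psi\circ F=\min\psi\circ\Phi$ for every concave function $\psi$ on $\mathbb R^r$. One reformulation thus preserves the smallest eigenvalue of a symmetric polynomial matrix, the maximum of any norm of $\Phi$, and the whole Lagrangian dual function of a polynomially constrained problem on the sphere.

## 4 Examples and final remarks

**Example 1.** Adding blocks does not make the usual homogenization exact. Let $f=x_1^2$ and let $N$ be even. Put half of the blocks at $\mathbf e_1$ and half at $-\mathbf e_1$. Then $\operatorname{Pol}f=-1/(N-1)$, although $f\ge0$. The error is at least of order $1/N$, while Theorem 4 gives $O(1/N^2)$ and Theorem 3 gives zero.

**Example 2.** The problem studied in [7] has $f=\frac\theta2\sum_ix_i^4+\mathbf x^\top B\mathbf x$. With $\tilde{\mathbf x}=(1,\mathbf x^\top)^\top$, Theorem 3 of [7] states that, for large $\alpha$, the function $f-\alpha\|\tilde{\mathbf x}\|^4$ has the same minimum as

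$$
\operatorname{Pol}f(\mathbf x,\mathbf y,\mathbf z,\mathbf w)-\alpha\langle\tilde{\mathbf x},\tilde{\mathbf y}\rangle\langle\tilde{\mathbf z},\tilde{\mathbf w}\rangle .
$$

Take $n=2$, $\theta=2$ and $B=I$. The first minimum is $\frac32-4\alpha$. The second function equals $\frac13-4\alpha$ at $(\mathbf e_1,\mathbf e_1,\mathbf e_2,\mathbf e_2)$. So the equality fails for every $\alpha$. The cause is that the shift term is not symmetric in the four blocks; the concave case in Theorem 1 of [7] is not affected.

Corollary 1 gives a valid replacement for any $\alpha\ge\theta/2+\lambda_{\max}(B)$. Since this $f$ is even, $\mathcal A_1=0$, and the replacement is Banach's theorem for the form

$$
\frac\theta2\sum_ix_i^4+\|\mathbf x\|^2\,\mathbf x^\top B\mathbf x-\alpha\|\mathbf x\|^4 .
$$

For quartics with both even and odd terms, (3) gives a five-block problem whose subproblems still have closed-form solutions.

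The lifting (3) is as simple to evaluate as the usual one. The exact lifting (15) is a sum of exponentially many terms, and we make no claim about its computational efficiency. Its constant $8000$ has not been optimized. The lower bound $2\lfloor d/2\rfloor\sqrt{n-1}$ is attained for $n=2$ and even $d$, and we do not know whether it is asymptotically sharp in higher dimensions.
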